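# OPTIMAL BOUNDS IN THE LAW OF THE ITERATED LOGARITHM FOR WEIGHTED EMPIRICAL PROCESSES UNDER ARBITRARY NORMING

Claude

*Autonomous unpublished manuscript*

Marcus and Zinn bounded the almost sure upper limit of a weighted empirical process (independent observations, monotone weight, arbitrary norming) by 1120 times that of a real Rademacher sum, plus a centering term. We determine the optimal bound. The factor 1120 becomes 2 in general and $1.1856\ldots$ for non-negative multipliers, and the dependence on the centering term is found exactly. We also weaken their hypothesis to a series condition which, under a growth restriction on the medians of the summands, is necessary. The bounds in terms of the real Rademacher sum extend to VC-subgraph classes and to spaces of type 2.

*AMS subject classifications.* Primary 60F15, 60B12; secondary 60E15, 62G30.

*Key words and phrases.* Weighted empirical process, law of the iterated logarithm, symmetrization, best constants.

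## 0. Introduction

The main theorem of Marcus and Zinn [10] transfers a bounded law of the iterated logarithm from a sum of real random variables to a weighted empirical process. It requires neither identical distributions nor regularity of the norming sequence. In this paper we find exactly how much can be lost in the transfer, and we replace the hypothesis by a weaker one that is in most cases necessary.

Throughout, $\{(\eta_k,X_k)\}$ are independent pairs of real random variables with $X_k\ge0$ and $E|\eta_k|<\infty$. The Rademacher sequence $\{\varepsilon_k\}$ is independent of all other variables. The weight $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing, $0<b_1\le b_2\le\cdots\to\infty$, and $\|g\|=\sup_t|g(t)|$. Put
$$Y_k(t)=\psi(t)\eta_kI_{[X_k\ge t]},\qquad \xi_k=\|Y_k\|=|\eta_k|\psi(X_k),\tag{0.1}$$
$$\mathcal S_n=\sum_{k\le n}(Y_k-EY_k),\qquad \mathcal R_n=\sum_{k\le n}\varepsilon_kY_k,\qquad S_n=\sum_{k\le n}\varepsilon_k\xi_k .$$
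By the zero-one law,
$$\Gamma=\limsup_n\frac{\|\mathcal S_n\|}{b_n},\qquad \Lambda_*=\limsup_n\frac{\|\mathcal R_n\|}{b_n},\qquad \Lambda=\limsup_n\frac{|S_n|}{b_n}$$
are a.s. constants in $[0,\infty]$.

Call $\gamma>0$ *admissible* if $\sum_kP(\xi_k>\gamma b_k)<\infty$. By the Borel–Cantelli lemma, every $\gamma>2\Lambda$ and every $\gamma>2\Lambda_*$ is admissible. For admissible $\gamma$ define the centering term
$$\beta=\limsup_n b_n^{-1}\Big\|\sum_{k\le n}EY_kI_{[\xi_k>\gamma b_n]}\Big\|.\tag{0.2}$$
It does not depend on $\gamma$ (Lemma 2.1).

Theorem 0.3 of [10] assumes $\Lambda<\lambda$, together with a form of $\beta<\beta_0/2$ that is uniform over partial sums. It concludes that
$$\Gamma<1120\lambda+20\beta_0 .\tag{0.3}$$
Our results involve the number
$$\kappa=\max_{s>0}\frac{\operatorname{arcosh}(e^s-s)}{s}=1.1856\ldots .$$
The maximum exists because the ratio exceeds 1 and tends to 1 as $s\to0$ and as $s\to\infty$.

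**THEOREM 0.1.** *Let $\eta_k=1$ for all $k$ and let $\Lambda_*<\infty$. Then*
$$\beta\le\Gamma\le\max(\kappa\Lambda_*,\beta).\tag{0.4}$$
*Moreover, for admissible $\gamma$, and with $\sup\emptyset=0$,*
$$\beta=\limsup_n b_n^{-1}\sup_{\psi(t)>\gamma b_n}\psi(t)\sum_{k\le n}P(X_k\ge t).$$

**THEOREM 0.2.** *We always have $\Lambda_*\le\Lambda$. If $\Lambda_*<\infty$, then*
$$\beta\le\Gamma\le2\Lambda_*+\beta ,\tag{0.5}$$
*and if in addition $\eta_k\ge0$ for all $k$, then*
$$\Gamma\le\max(\kappa\Lambda_*,\ \Lambda_*+\beta).\tag{0.6}$$
*For any $\lambda>0$ and $\beta_0\ge0$, each of the upper bounds (0.4), (0.5), (0.6) is attained, within its class, by some $\{(\eta_k,X_k)\}$, $\psi$ and $\{b_n\}$ with $\Lambda_*=\Lambda=\lambda$ and $\beta=\beta_0$.*

Thus the right side of (0.3) can be replaced by $2\lambda+\beta_0/2$. In Theorem 0.2 of [10], which treats $\eta_k=1$ with $\beta<\beta_0$, it can be replaced by $\max(\kappa\lambda,\beta_0)$. Optimality refers to the class of all norming sequences; a particular sequence may allow smaller constants.

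The condition $\Lambda_*<\infty$ is strictly weaker than $\Lambda<\infty$, even for i.i.d. observations (Example 4.3). It too can be expressed through sums of real random variables.

**THEOREM 0.3.** *We have $\Lambda_*<\infty$ if and only if, for some $\lambda>0$,*
$$\sum_{r\ge1}\sum_{j\in\mathbb Z}P\Big(\Big|\sum_{k:\,2^{r-1}<b_k\le2^r}\varepsilon_k\eta_kI_{[2^j\le\psi(X_k)<2^{j+1}]}\Big|>\lambda2^{r-j}\Big)<\infty .\tag{0.7}$$
*Suppose that medians $a_k$ of the $\xi_k$ satisfy*
$$\limsup_n b_n^{-1}\Big|\sum_{k\le n}\varepsilon_ka_k\Big|<\infty\quad\text{a.s.}\tag{0.8}$$
*Then $\Gamma<\infty$ if and only if (0.7) holds for some $\lambda$ and $\beta<\infty$.*

Condition (0.8) holds whenever $\Lambda<\infty$. It also holds if the medians are bounded and $\liminf b_n/(n\log\log n)^{1/2}>0$ (Remark 3.1). Some such condition is needed, since $\mathcal S_n=0$ for non-random data.

The bounds in terms of $\Lambda$ use only one property of the processes (0.1).

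**THEOREM 0.4.** *Let $T$ be countable and let $\{(Y_k,\xi_k)\}$ be independent pairs, where $Y_k$ is a real process on $T$ with $E|Y_k(t)|<\infty$ and $\|Y_k\|\le\xi_k<\infty$. Suppose that, for a constant $\tau$ and all finite sets $A$,*
$$E_\varepsilon\Big\|\sum_{k\in A}\varepsilon_kY_k\Big\|\le\tau\Big(\sum_{k\in A}\xi_k^2\Big)^{1/2}\quad\text{a.s.}\tag{0.9}$$
*Define $\Gamma,\Lambda_*,\Lambda,\beta$ as above. If $\Lambda<\infty$, then $\Lambda_*\le\Lambda$ and $\beta\le\Gamma\le2\Lambda+\beta$. If also $Y_k\ge0$ for all $k$, then $\Gamma\le\max(\kappa\Lambda,\Lambda+\beta)$.*

The conclusion does not involve $\tau$. Condition (0.9) holds for random vectors in a separable Banach space of type 2. It also holds for $Y_k(f)=\eta_kf(X_k)$ and $\xi_k=|\eta_k|F(X_k)$, where $f$ ranges over a countable VC-subgraph class with finite measurable envelope $F$. This follows from the uniform entropy bound and Dudley's inequality ([15], Theorem 2.6.7 and Corollary 2.2.8).

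For i.i.d. summands and regular norming, sharp results are due to James [6], Goodman, Kuelbs and Zinn [5], Ledoux and Talagrand [8], and Einmahl and Li [4]. Alexander [1] and Chen [3] treat non-identically distributed summands under boundedness or moment assumptions. The work closest to Theorem 0.4 is that of Berger [2]. He dominates convex moments of $\|\mathcal S_n\|-E\|\mathcal S_n\|$ by those of a real sum and deduces bounded laws of the iterated logarithm in Banach spaces. Pinelis [13] found the best constant in that domination.

In view of these papers and of ordinary symmetrization, the number 2 in (0.5) is natural. Two difficulties remain, however. For general $b_n$ the term $E\|\mathcal S_n\|$ need not be $o(b_n)$. Also, no comparison valid for all convex functions can yield $\kappa$: if $Y$ is an indicator with mean $p$, then $E(Y-p)_+=2(1-p)E(\varepsilon_1Y)_+$.

Section 1 proves the tail comparison, Lemma 1.4, on which the upper bounds rest. Section 2 deals with truncation, blocking and two necessary conditions. The theorems are proved in Section 3, except for the optimality assertion, which is established in Section 4.

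## 1. A comparison inequality for the distribution of $\mathcal S_n$

The main result of this section is Lemma 1.4. Its proof separates a bounded number of large summands from the rest, an idea familiar from Montgomery-Smith's work on Rademacher sums [11]. The small summands are handled by Yurinskii's martingale decomposition [16] and Cramér's change of measure. We begin with the source of the constants.

**LEMMA 1.1.** *For a bounded random variable $W$,*
$$Ee^{W-EW}\le E\cosh(CW)$$
*holds with $C=2$. It holds with $C=\kappa$ if $W\ge0$, and with $C=1$ if $W\le0$.*

PROOF. If $W'$ is an independent copy of $W$, convexity gives
$$Ee^{W-EW}\le Ee^{W-W'}=E\cosh(W-W')\le E\cosh(2W).$$

Let $W\ge0$. By definition of $\kappa$, $e^x\le\cosh(\kappa x)+x$ for $x\ge0$. Hence
$$Ee^W\le E\cosh(\kappa W)+EW\le(1+EW)E\cosh(\kappa W)\le e^{EW}E\cosh(\kappa W).$$

Let $W\le0$. We may assume $\mu=-EW>0$. Put $\ell=(e^\mu-1)/\mu\le e^\mu$. We claim that
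$$\cosh(\mu+y)-e^{-y}\ge\ell y,\qquad y\ge-\mu .$$
For $-\mu\le y\le0$ this follows from the chord inequality $e^{-y}\le1-\ell y$. For $y\ge0$ the left side equals
$$(\cosh\mu-1)\cosh y+(\sinh\mu+1)\sinh y\ge e^\mu y .$$
Now put $y=-W-\mu$ and take expectations. ∎

**LEMMA 1.2.** *Let $0<\alpha\le1/2$ and $\delta=\alpha^2/12$. Let $U$ be a finite sum of independent symmetric variables $\zeta_k$ with $|\zeta_k|\le\delta$, and suppose $EU^2\le\alpha\delta/2$. Then*
$$\inf_{s\ge0}e^{-s(x+2\alpha)}Ee^{sU}\le2P(U>x),\qquad x\le2 .$$

PROOF. For $x<0$ the right side is at least 1, so let $0\le x\le2$. Put $H(s)=\log Ee^{sU}$. If $H'(s)<x+\alpha$ for all $s\ge0$, the infimum is zero. Otherwise choose $s$ with $H'(s)=x+\alpha$. We have
$$H'(s)=\sum_k\frac{E\zeta_k\sinh(s\zeta_k)}{E\cosh(s\zeta_k)},\qquad H''(s)\le\sum_k\frac{E\zeta_k^2\cosh(s\zeta_k)}{E\cosh(s\zeta_k)} .$$
Since $H'(1/\delta)\le\delta^{-1}\sinh(1)EU^2<\alpha$, necessarily $s>1/\delta$. The inequality $\coth y\le1+1/y$, $y>0$, now gives
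$$H''(s)\le(\delta+1/s)H'(s)\le6\delta=\alpha^2/2 .$$
Under the probability measure with density $e^{sU-H(s)}$, the variable $U$ has mean $x+\alpha$ and variance $H''(s)$. By Chebyshev's inequality this measure gives mass at least $1/2$ to $\{x<U<x+2\alpha\}$. Therefore $P(U>x)\ge\frac12e^{H(s)-s(x+2\alpha)}$. ∎

We shall twice use the following estimate. Let $U$ be a sum of independent symmetric variables bounded by 1, with $\sigma^2=EU^2\ge w$, where $0<w\le1$. Then $EU^4\le3\sigma^4+\sigma^2\le4\sigma^4/w$, so the Paley–Zygmund inequality and symmetry give
$$P(U>\sigma/2)\ge w/16 .\tag{1.1}$$

**LEMMA 1.3.** *For $0<v\le1$ there are an integer $m$ and a number $p_0>0$, depending only on $v$, with the following property. If $\xi_1,\dots,\xi_n$ are independent, $0\le\xi_k\le1$ and $P(S_n>1)<p_0$, then $\sum_{k\notin G}E\xi_k^2\le v$ for some set $G$ with $|G|\le m$.*

PROOF. Put $m=\lceil8/v\rceil$, $w=v/(2m)$ and $p_0=\frac12(w/16)^m$. Call a set of indices heavy if the sum of $E\xi_k^2$ over it is at least $w$. There cannot be $m$ disjoint heavy sets. Indeed, $m\sqrt w/2\ge1$, so (1.1) and the symmetry of the remaining terms would give $P(S_n>1)\ge p_0$.

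In particular $G=\{k:E\xi_k^2\ge w\}$ has fewer than $m$ elements. Divide the other indices successively into heavy sets with sums at most $2w$ and a remainder with sum less than $w$. Their total is at most $2w(m-1)+w\le v$. ∎

**LEMMA 1.4.** *Let $(Y_k,\xi_k)$, $k\le n$, be independent pairs with $\|Y_k\|\le\xi_k\le h$ that satisfy (0.9). Put $V=\max_{0\le i\le n}\sup_t\mathcal S_i(t)$. For every $\alpha>0$ there is a constant $K$, depending only on $\alpha$ and $\tau$, such that*
$$P(V>C\lambda+\alpha h)\le K\,P(S_n>\lambda),\qquad0\le\lambda\le h,\tag{1.2}$$
*with $C=2$. One may take $C=\kappa$ if all $Y_k\ge0$. One may take $C=1$ if all $Y_k\le0$, or if each $(-Y_k,\xi_k)$ has the law of $(Y_k,\xi_k)$.*

PROOF. We may take $h=1$. It suffices to prove (1.2) for $\alpha\le1/2$ with $10\alpha$ in place of $\alpha$.

Pass to the processes $Y_k(t)I_{[k\le i]}$ indexed by $(t,i)$. By Lévy's inequality this at most doubles $\tau$, so we may assume $V=\sup_t\mathcal S_n(t)$. In the symmetric case, multiply the $Y_k$ by new independent signs and condition on the original pairs. In that case we may therefore assume that $\xi_k$ is non-random and that $Y_k$ takes two values $\pm y_k$ with equal probabilities.

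Put $\delta=\alpha^2/12$ and $m_1=\lceil2/\delta\rceil$. Fix $v>0$ with
$$v\le\alpha\delta^2,\qquad\max(m_1,2\tau)\sqrt v\le\alpha ,$$
and take $m,p_0$ from Lemma 1.3. If $P(S_n>\lambda)\ge p_0$, then (1.2) holds with $K=1/p_0$. Otherwise the lemma provides a set $G$. Let
$$R=\sup_t\sum_{k\notin G}(Y_k-EY_k)(t),\qquad S^0=\sum_{k\notin G}\varepsilon_k\xi_k .$$
We first show that
$$P(R>Cu+8\alpha)\le2^{m_1+1}P(S^0>u),\qquad u\le2 .\tag{1.3}$$

Let $A=\{k\notin G:\xi_k>\delta\}$ and $A'=\{k\notin G:\xi_k\le\delta\}$. Write $P',E'$ for probability and expectation given $A$ and the pairs indexed by $A$. Under $P'$ the pairs indexed by $A'$ are independent, each with its original law conditioned on $\xi_k\le\delta$. We prove (1.3) for $P'$.

If $|A|\ge m_1$, require $m_1$ of the signs indexed by $A$ to be positive and the sum of all other terms to be non-negative. This gives $P'(S^0>u)\ge2^{-m_1-1}$, and there is nothing more to prove.

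Suppose $|A|<m_1$. For $k\in A$ we have $\|EY_k\|\le\sqrt v$. Also
$$\sum_{k\in A'}\|EY_k-E'Y_k\|\le2\sum_{k\notin G}P(\xi_k>\delta)\le2v/\delta^2\le2\alpha .$$
Consequently
$$R\le\sum_{k\in A}\xi_k+3\alpha+R',\qquad R'=\sup_t\sum_{k\in A'}(Y_k-E'Y_k)(t).\tag{1.4}$$
Since $E'\xi_k^2\le E\xi_k^2$ for $k\in A'$, symmetrization and (0.9) yield $E'R'\le2\tau\sqrt v\le\alpha$.

Expand $R'-E'R'$ into martingale differences by revealing the pairs in $A'$ one at a time. Fix $k$ and the pairs already revealed. Let $g(y)$ be the conditional mean of $R'$ when $Y_k$ is replaced by the function $y$, the centering being kept fixed. Then $g$ is non-decreasing and 1-Lipschitz for $\|\cdot\|$.

The $k$th difference is the variable $W=g(Y_k)-g(0)$ minus its mean, and $|W|\le\xi_k$. Moreover $W\ge0$ if $Y_k\ge0$, and $W\le0$ if $Y_k\le0$. By Lemma 1.1, the conditional moment generating function of the difference at $s\ge0$ is at most $E'\cosh(Cs\xi_k)$. In the symmetric case the difference takes values $\pm d$ with equal probabilities, where $|d|\le\xi_k$, so the same bound holds with $C=1$. Thus, with $S'=\sum_{k\in A'}\varepsilon_k\xi_k$,
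$$E'e^{s(R'-E'R')}\le E'e^{CsS'},\qquad s\ge0 .$$

Put $x=u-\sum_{k\in A}\xi_k$. Using (1.4), $1\le C\le2$, Markov's inequality and Lemma 1.2, we obtain
$$P'(R>Cu+8\alpha)\le P'\big(R'-E'R'>C(x+2\alpha)\big)\le2P'(S'>x)\le2^{|A|+1}P'(S^0>u).$$
This proves (1.3).

It remains to restore the indices in $G$. Put $\xi_k^*=\max(\xi_k,E\xi_k)$ and $\theta=\alpha/m$. In each case of the lemma, $Y_k(t)-EY_k(t)\le C\xi_k^*$. We claim that
$$P(\xi_k^*-\theta>y)\le\theta^{-1}P(\xi_k>y)\le2\theta^{-1}P(\varepsilon_k\xi_k>y),\qquad y\in\mathbb R .\tag{1.5}$$
If $y\ge E\xi_k-\theta$, the event on the left implies $\xi_k>y$. If $y<E\xi_k-\theta$, then $P(\xi_k>y)\ge\theta$ because $0\le\xi_k\le1$. This proves the first inequality, and the second is clear.

Condition on the pairs in $G$ and apply (1.3) with $u=\lambda-\sum_{k\in G}(\xi_k^*-\theta)\le2$. Then use (1.5) once for each $k\in G$, conditionally on the other summands. This gives
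$$\begin{aligned}P(V>C\lambda+10\alpha)&\le2^{m_1+1}P\Big(S^0+\sum_{k\in G}(\xi_k^*-\theta)>\lambda\Big)\\&\le2^{m_1+1}(2/\theta)^mP(S_n>\lambda).\qquad∎\end{aligned}$$

**REMARK 1.5.** The constant $K$ is very large when $\alpha$ is small. This costs nothing in almost sure statements, where only the convergence of a series of probabilities matters.

## 2. Truncation, blocking and necessary conditions

The first two lemmas apply both to (0.1) and to the processes of Theorem 0.4. For (0.1), all suprema may be taken over the countable set $T$ consisting of the non-negative rationals and the discontinuities of $\psi$, because the processes and their means are left continuous at every other point.

For admissible $\gamma$ put
$$\bar Y_k=Y_kI_{[\xi_k\le\gamma b_k]},\qquad\bar\xi_k=\xi_kI_{[\xi_k\le\gamma b_k]},\qquad B_n=\sum_{k\le n}E(Y_k-\bar Y_k).$$
A bar will mark sums formed from the truncated variables. Truncation preserves (0.9), non-negativity, symmetry and the form (0.1). Almost surely it changes only finitely many terms. Hence it does not affect $\Lambda$ or $\Lambda_*$, and
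$$\sup_n\|\mathcal S_n-\bar{\mathcal S}_n+B_n\|<\infty\quad\text{a.s.}\tag{2.1}$$

**LEMMA 2.1.** *The number $\beta$ is the same for all admissible $\gamma$ and equals $\limsup\|B_n\|/b_n$. If an admissible $\gamma$ exists and $\Lambda_*<\infty$, then $\beta\le\Gamma$.*

PROOF. For $\gamma'\ge\gamma$,
$$b_n^{-1}\Big\|B_n-\sum_{k\le n}EY_kI_{[\xi_k>\gamma'b_n]}\Big\|\le\sum_kb_n^{-1}E\xi_kI_{[\gamma b_k<\xi_k\le\gamma'b_n]}\to0 .\tag{2.2}$$
Indeed, the $k$th term tends to zero and is at most $\gamma'P(\xi_k>\gamma b_k)$. This proves the first assertion.

Take an admissible $\gamma>\Lambda_*$. Then $P(\|\bar{\mathcal R}_n\|>\gamma b_n)\to0$. Apply (1.1) with $w=1$ to $\bar{\mathcal R}_n(t)/(\gamma b_n)$. It follows that for large $n$ and all $t$,
$$\operatorname{Var}\bar{\mathcal S}_n(t)\le E\bar{\mathcal R}_n(t)^2\le4\gamma^2b_n^2 .$$
Choose $n_i\uparrow\infty$, points $t_i$ and signs $s_i$ such that $-s_iB_{n_i}(t_i)/b_{n_i}\to\beta$. For $\alpha>0$ and large $i$, the one-sided Chebyshev inequality gives
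$$P\big(s_i\bar{\mathcal S}_{n_i}(t_i)\ge-\alpha b_{n_i}\big)\ge\alpha^2/(\alpha^2+4\gamma^2).$$
With positive probability infinitely many of these events occur. Since $\Gamma$ is constant, (2.1) yields $\Gamma\ge\beta-\alpha$. ∎

As in [10], we block the indices by the size of $b_k$, following Nagaev and Volodin [12]. To avoid losing constants we let the blocks overlap. Fix $c>1$ and an integer $M\ge1$, and put
$$\rho=c^{-M},\qquad n_r=\#\{k:b_k\le c^r\},\qquad J_r=\{k:n_{r-M}<k\le n_r\},$$
$$V_r^\pm=\max_{n_{r-M}\le n\le n_r}\ \sup_t\ \pm(\bar{\mathcal S}_n-\bar{\mathcal S}_{n_{r-M}})(t),\qquad V_r=\max(V_r^+,V_r^-),$$
$$\Gamma^\pm=\limsup_nb_n^{-1}\sup_t\ \pm\bar{\mathcal S}_n(t).$$
Each $V_r$ is finite.

**LEMMA 2.2.** *If $\limsup_rc^{-r}V_r^\pm\le d_\pm\le d<\infty$ a.s. for both signs, then*
$$\Gamma^\pm\le c\Big(d_\pm+\frac{\rho d}{1-\rho}\Big).$$

PROOF. Iterating $\|\bar{\mathcal S}_{n_r}\|\le V_r+\|\bar{\mathcal S}_{n_{r-M}}\|$ gives $\limsup c^{-r}\|\bar{\mathcal S}_{n_r}\|\le d/(1-\rho)$. If $n_{r-1}<n\le n_r$, then $b_n>c^{r-1}$ and $\sup_t\pm\bar{\mathcal S}_n(t)\le V_r^\pm+\|\bar{\mathcal S}_{n_{r-M}}\|$. The result follows. ∎

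For the rest of this section $Y_k$ is given by (0.1). For $u>0$ and finite $A$,
$$u\Big|\sum_{k\in A}\varepsilon_k\eta_kI_{[\psi(X_k)\ge u]}\Big|\le\Big\|\sum_{k\in A}\varepsilon_kY_k\Big\|,\tag{2.3}$$
$$u\Big|\sum_{k\in A}\big(\eta_kI_{[\psi(X_k)\ge u]}-E\eta_kI_{[\psi(X_k)\ge u]}\big)\Big|\le\Big\|\sum_{k\in A}(Y_k-EY_k)\Big\|.\tag{2.4}$$
To see this, note that $\{\psi\ge u\}$, if not empty, has the form $[a,\infty)$ or $(a,\infty)$. Take $t=a$ in the first case and let $t\downarrow a$ in the second.

We now also divide the observations into layers according to the size of $\psi$. For $j\in\mathbb Z$ put
$$D_j=\{x:c^j\le\psi(x)<c^{j+M}\},\qquad W_{r,j}=c^j\sum_{k\in J_r}\varepsilon_k\eta_kI_{[X_k\in D_j]} .$$

**LEMMA 2.3.** *If $\lambda>(1+\rho)^2\Lambda_*$, then*
$$\sum_{r\ge1}\sum_{j\in\mathbb Z}P(|W_{r,j}|>\lambda c^r)<\infty .$$

PROOF. By (2.3) with $u=c^j$ and $u=c^{j+M}$,
$$\sup_j|W_{r,j}|\le(1+\rho)\big(\|\mathcal R_{n_r}\|+\|\mathcal R_{n_{r-M}}\|\big).$$
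Almost surely this is less than $\lambda c^r$ for large $r$. The sets $J_r$ are disjoint when $r$ runs through a residue class modulo $M$. The Borel–Cantelli lemma therefore gives
$$\sum_{r\ge1}p_r<\infty,\qquad p_r=P\big(\sup_j|W_{r,j}|>\lambda c^r\big).\tag{2.5}$$

Fix $r$, and restrict $j$ to one residue class modulo $M$, so that the $D_j$ are disjoint. Let $F_j=\{|W_{r,j}|>\lambda c^r\}$. We claim that
$$P(F_i\cap F_j)\le4P(F_i)P(F_j),\qquad i\ne j .\tag{2.6}$$
For $u\in[0,\infty)^{J_r}$ put
$$f(u)=P\Big(\Big|\sum_k\varepsilon_ku_k\Big|>\lambda c^r\Big),\qquad g(u)=\sup_{0\le\theta_k\le1}f\big((\theta_ku_k)_k\big).$$
The function $g$ is lower semicontinuous and non-decreasing in each coordinate. By the contraction principle ([10], Lemma 1.3(iii)), shrinking the coefficients of a Rademacher sum increases its two-sided tail by a factor of at most 2. Thus $f\le g\le2f$.

Let $U_j$ be the vector with coordinates $U_{j,k}=c^j|\eta_k|I_{[X_k\in D_j]}$. Given the observations, $F_i$ and $F_j$ depend on disjoint sets of signs. Hence
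$$P(F_i\cap F_j)=Ef(U_i)f(U_j)\le Eg(U_i)g(U_j).$$
We use a standard negative association argument (cf. [7]). If $Z,Z'\ge0$, $ZZ'=0$, and $\phi,\phi'$ are bounded non-decreasing functions, then
$$\operatorname{Cov}(\phi(Z),\phi'(Z'))=-E[\phi(Z)-\phi(0)]\,E[\phi'(Z')-\phi'(0)]\le0 .$$
The pairs $(U_{i,k},U_{j,k})$ are independent in $k$, and $U_{i,k}U_{j,k}=0$. Replacing the $U_{j,k}$ by independent copies, one at a time, therefore gives $Eg(U_i)g(U_j)\le Eg(U_i)\,Eg(U_j)$. This proves (2.6).

Let $N=\sum_jI_{F_j}\le|J_r|$ and $\mu=EN$. By the Schwarz inequality and (2.6),
$$\mu^2\le p_rEN^2\le p_r(\mu+4\mu^2).$$
Hence $\mu\le2p_r$ as soon as $p_r\le1/8$. Sum over the $M$ residue classes and use (2.5). ∎

## 3. Proofs of Theorems 0.1–0.4

We begin with the general theorem. Let $(C_+,C_-)$ be $(2,2)$ in general, $(\kappa,1)$ if all $Y_k\ge0$, and $(1,1)$ in the symmetric case of Lemma 1.4.

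PROOF OF THEOREM 0.4. Fix $\gamma>2\Lambda$, which is admissible, and let $\lambda>(1+\rho)\Lambda$. The argument for (2.5) gives
$$\sum_{r\ge1}P\Big(\Big|\sum_{k\in J_r}\varepsilon_k\bar\xi_k\Big|>\lambda c^r\Big)<\infty .$$
Apply Lemma 1.4 to $(\pm\bar Y_k,\bar\xi_k)$, $k\in J_r$, at level $\lambda c^r$ with $h=\max(\gamma,\lambda)c^r$. The constant $K$ does not depend on $r$, and $\alpha$ is arbitrary. Hence $\limsup c^{-r}V_r^\pm\le C_\pm\lambda$ a.s.

Use Lemma 2.2 and let, in this order, $\lambda\downarrow(1+\rho)\Lambda$, $M\to\infty$ and $c\downarrow1$. We obtain
$$\Gamma^\pm\le C_\pm\Lambda .\tag{3.1}$$
Applied to the symmetric pairs $(\varepsilon_kY_k,\xi_k)$, this gives $\Lambda_*\le\Lambda$. Lemma 2.1 then gives $\beta\le\Gamma$.

By (2.1) and Lemma 2.1,
$$\Gamma\le\max(\Gamma^+,\Gamma^-)+\beta .\tag{3.2}$$
If all $Y_k\ge0$, then $B_n\ge0$, and (2.1) gives the better bound
$$\Gamma\le\max(\Gamma^+,\ \Gamma^-+\beta).\tag{3.3}$$
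Substituting (3.1) completes the proof. ∎

PROOF OF THEOREM 0.2. We first verify (0.9) by the summation by parts used in [9] and [10]. Order the indices in $A$ so that the $X_k$ are non-increasing. If $\psi(t)>0$, then $\sum_A\varepsilon_kY_k(t)$ is an initial segment of $\sum_A\varepsilon_k\eta_k\psi(X_k)$, with its terms multiplied by the non-decreasing factors $\psi(t)/\psi(X_k)\in[0,1]$. Its modulus is therefore at most twice the largest modulus of a partial sum. Lévy's inequality gives (0.9) with $\tau=4$, and Theorem 0.4 gives $\Lambda_*\le\Lambda$.

Now assume only that $\Lambda_*<\infty$. By Lemma 2.1, (3.2) and (3.3), it suffices to prove
$$\Gamma^\pm\le C_\pm\Lambda_* .\tag{3.4}$$
After truncation we may assume $\xi_k\le\gamma b_k$ and omit the bars. Take $M\ge2$ and $\lambda>(1+\rho)^2\Lambda_*$. On $T_j=\{t\in T:c^j\le\psi(t)<c^{j+1}\}$ define
$$Y_k^{(j)}(t)=Y_k(t)I_{[X_k\in D_j]},\qquad\xi_k^{(j)}=c^{j+1}|\eta_k|I_{[X_k\in D_j]} .$$
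Then $\|Y_k^{(j)}\|\le\xi_k^{(j)}\le c\xi_k$. Ordering the $X_k$ and using Lévy's inequality shows that these pairs satisfy (0.9) with $\tau=2$. Moreover $\sum_{k\in J_r}\varepsilon_k\xi_k^{(j)}$ has the law of $cW_{r,j}$.

Define $V_{r,j}^\pm$ like $V_r^\pm$, but from the processes $Y_k^{(j)}$ on $T_j$, and put $V_{r,j}^\pm=0$ if $T_j$ is empty. Lemma 1.4 with $h=\max(\gamma,\lambda)c^{r+1}$ gives
$$P\big(V_{r,j}^\pm>C_\pm\lambda c^{r+1}+\alpha h\big)\le K\,P(W_{r,j}>\lambda c^r),$$
where $K$ depends only on $\alpha$. By Lemma 2.3 the right side is summable over all pairs $(r,j)$ with $r\ge1$. Hence
$$\limsup_rc^{-r}\sup_jV_{r,j}^\pm\le C_\pm c\lambda\quad\text{a.s.}\tag{3.5}$$

For $t\in T_j$ we have
$$Y_k(t)-Y_k^{(j)}(t)=\psi(t)\eta_kI_{[\psi(X_k)\ge c^{j+M}]},\qquad\psi(t)\le c\rho\,c^{j+M}.$$
Therefore (2.4) yields
$$V_r^\pm\le\sup_jV_{r,j}^\pm+c\rho V_r .\tag{3.6}$$
Since $c\rho<1$ and $V_r<\infty$, (3.5) and (3.6) imply
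$$\limsup_r c^{-r}V_r\le d:=\frac{2c\lambda}{1-c\rho}.$$
A second use of (3.6) shows that Lemma 2.2 applies with $d_\pm=C_\pm c\lambda+c\rho d\le d$. Letting $\lambda\downarrow(1+\rho)^2\Lambda_*$, then $M\to\infty$, then $c\downarrow1$, we obtain (3.4).

The attainment of the bounds is shown in Examples 4.1 and 4.2. ∎

PROOF OF THEOREM 0.1. If $\psi(t)>\gamma b_n$, then $\bar Y_k(t)=0$ for all $k\le n$. For these $t$,
$$\bar{\mathcal S}_n(t)=0,\qquad B_n(t)=\psi(t)\sum_{k\le n}P(X_k\ge t).$$
Uniformly over the remaining $t$, (2.2) and dominated convergence give
$$0\le B_n(t)/b_n\le\gamma\sum_{k\le n}P(\xi_k>\gamma b_n)+o(1)=o(1).$$
This proves the formula for $\beta$. With (2.1) it also shows that $\Gamma\le\max(\Gamma^+,\Gamma^-,\beta)$. Now (0.4) follows from (3.4) and Lemma 2.1. ∎

PROOF OF THEOREM 0.3. Take $c=2$ and $M=1$. The terms of (0.7) are then $P(|W_{r,j}|>\lambda2^r)$, so $\Lambda_*<\infty$ implies (0.7) by Lemma 2.3.

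Conversely, assume (0.7). Apply Lévy's inequality first in $n$ and then, given the observations, in the order of the $X_k$. This gives
$$P\Big(\max_n\sup_t\Big|\sum_{k\in J_r,\,k\le n}\varepsilon_k\eta_kI_{[X_k\ge t,\ X_k\in D_j]}\Big|>\lambda2^{r-j}\Big)\le4P(|W_{r,j}|>\lambda2^r).$$
Almost surely none of these events occurs once $r$ is large. For such $r$, and for $2^i\le\psi(t)<2^{i+1}$, the block $J_r$ contributes at most
$$2^{i+1}\sum_{j\ge i}\lambda2^{r-j}=4\lambda2^r$$
to $|\mathcal R_n(t)|$. Summing over blocks gives $\Lambda_*\le16\lambda$.

In view of (0.5), it remains to show that (0.8) and $\Gamma<\infty$ imply $\Lambda_*<\infty$. Let $\{(Y_k',\xi_k')\}$ be an independent copy of $\{(Y_k,\xi_k)\}$. Then $\|\sum_{k\le n}(Y_k-Y_k')\|=O(b_n)$ a.s. By symmetry the same holds for $\sum_{k\le n}\varepsilon_k(Y_k-Y_k')$.

From $\xi_k'$ and an auxiliary independent uniform variable, construct $\theta_k\in\{0,1\}$ with $E\theta_k=1/2$ and $\theta_k\xi_k'\le a_k$. The sequence $\{\varepsilon_k(2\theta_k-1)\}$ is again Rademacher and independent of the $Y_k$ and $Y_k'$. Averaging the sums formed with the two sign sequences gives
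$$\Big\|\sum_{k\le n}\varepsilon_k\theta_k(Y_k-Y_k')\Big\|=O(b_n)\quad\text{a.s.}$$
The pairs $(\theta_kY_k',a_k)$ satisfy (0.9). By (0.8) and Theorem 0.4, $\|\sum_{k\le n}\varepsilon_k\theta_kY_k'\|=O(b_n)$ a.s. Hence $\|\sum_{k\le n}\varepsilon_k\theta_kY_k\|=O(b_n)$ a.s.

Since $\{\theta_k\}$ is independent of $\{(\varepsilon_k,Y_k)\}$, the same is true with $1-\theta_k$ in place of $\theta_k$. Adding the two sums gives $\Lambda_*<\infty$. ∎

**REMARK 3.1.** Suppose $\Lambda<\infty$. Construct, as above, $\theta_k\in\{0,1\}$ with mean $1/2$ and $\theta_ka_k\le\xi_k$. Theorem 0.4, with $T$ a single point, gives $\limsup b_n^{-1}|\sum_{k\le n}\varepsilon_k\theta_ka_k|\le\Lambda$. The same holds for $1-\theta_k$, and (0.8) follows.

If instead the $a_k$ are bounded and $\liminf b_n/(n\log\log n)^{1/2}>0$, then (0.8) follows from Theorem 0.4 for the pairs $(a_k,\sup_ia_i)$ and Khinchin's law of the iterated logarithm.

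## 4. Optimality of the bounds

Multiplying $\psi$ by a constant reduces the last assertion of Theorem 0.2 to the case $\lambda=1$. Fix $\beta_0\ge0$. If strictly increasing norming constants are wanted, as in [10], multiply the $b_n$ below by $1-2^{-n}$.

**EXAMPLE 4.1.** Let $X_k=1$, $\psi=1$ and $b_k=k!$. Let all $\omega_k,\chi_k$ be independent indicators with $E\omega_k=1/k$ and $E\chi_k=1/k^2$. Almost surely $\chi_k=0$ eventually, while $\omega_k$ takes each of its two values infinitely often. Put
$$\eta_k=k!\,(2\omega_k-1-\beta_0k^2\chi_k).$$
Since $\sum_{k<n}k!=o(n!)$, only the last summand affects the upper limits. Thus $\Lambda=\Lambda_*=1$ and $\|B_n\|/b_n\to\beta_0$. Eventually
$$\eta_k-E\eta_k=k!\,(2\omega_k-2/k+\beta_0),$$
so $\Gamma=2+\beta_0$. This is equality in the upper bound of (0.5).

For the non-negative multipliers $\eta_k=k!\,(1-\omega_k+\beta_0k^2\chi_k)$, the same computation gives $\Lambda=\Lambda_*=1$, $\beta=\beta_0$ and $\Gamma=1+\beta_0$. This is equality in (0.6) when $1+\beta_0\ge\kappa$.

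**EXAMPLE 4.2.** The constant $\kappa$ arises from large deviations of Poisson variables. Put
$$H_1(s)=e^s-1-s,\qquad H_2(s)=\cosh s-1,\qquad H_i^*(y)=\sup_{s\ge0}\,(sy-H_i(s)).$$
Both $H_i^*$ are strictly increasing on $[0,\infty)$. The non-negative function $H_2(\kappa s)-H_1(s)$ vanishes at some $s_0>0$, and so does its derivative. With $x=H_2'(\kappa s_0)$ we therefore have $H_1'(s_0)=\kappa x$ and
$$H_1^*(\kappa x)=H_2^*(x)=:q>0 .\tag{4.1}$$

Let $\eta_k=1$ and $\psi(t)=t$, and put
$$\mu_r=q^{-1}\log r,\qquad u_r=2^{r^2},\qquad h_r=x\mu_ru_r .$$
Arrange the $X_k$ in consecutive blocks indexed by $r\ge r_0$, with $r_0$ large. Block $r$ contains:

- $r^2$ ordinary variables, each equal to $u_r$ with probability $\mu_r/r^2$ and to 0 otherwise;
- one exceptional variable, equal to $\beta_0r^2h_r$ with probability $r^{-2}$ and to 0 otherwise.

Let $b_n=h_r$ throughout block $r$. Almost surely only finitely many exceptional variables are non-zero, and the blocks before the $r$th contribute $o(h_r)$ to $S_n$, $\mathcal R_n$, $\mathcal S_n$ and $B_n$. For large $r$ only the exceptional variable can be affected by truncation, and its contribution to $B_n$ has norm $\beta_0h_r$. Hence $\beta=\beta_0$.

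Let $0<\alpha<1$. Consider the partial sums of $\varepsilon_kX_k$ over the ordinary variables of block $r$. By Lévy's inequality and the exponential Markov inequality, the probability that one of them exceeds $(1+\alpha)h_r$ in modulus is at most
$$4\exp\{-\mu_rH_2^*((1+\alpha)x)\}.$$
By (4.1) this is summable. Thus $\Lambda\le1$.

Let $N_r$ be the number of non-zero ordinary variables in block $r$. Its law is within total variation distance $\mu_r^2/r^2$ of the Poisson law with mean $\mu_r$, and these errors are summable. By Stirling's formula, the Poisson probability of exceeding $\mu_r+(1-\alpha)\kappa x\mu_r$ is
$$\exp\{-\mu_r[H_1^*((1-\alpha)\kappa x)+o(1)]\}.$$
By (4.1) these probabilities have infinite sum. The $N_r$ are independent, so a.s. $u_r(N_r-\mu_r)>(1-\alpha)\kappa h_r$ infinitely often. At the end of block $r$,
$$\mathcal S_n(u_r)=u_r(N_r-\mu_r)+o(h_r).$$
Consequently $\Gamma\ge\kappa$.

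For $\beta_0=0$ the bounds proved in Section 3 give $\kappa\le\Gamma\le\kappa\Lambda_*\le\kappa\Lambda\le\kappa$. Hence $\Lambda=\Lambda_*=1$, and these two values do not depend on $\beta_0$. For every $\beta_0$, (0.4) now gives $\Gamma=\max(\kappa,\beta_0)$. This is equality in the upper bound of (0.4), and also in (0.6) when $1+\beta_0\le\kappa$. The proof of Theorem 0.2 is complete.

**EXAMPLE 4.3.** Finally we show that Theorems 0.1 and 0.2 apply in cases excluded by the hypothesis $\Lambda<\infty$ of [10]. Let $\psi(t)=t$, $X_k=2^k$, and $\eta_k=\pm2^{-k}$ with equal probabilities. Then $\|\mathcal R_n\|\le2$, while $S_n$ is a simple random walk. For $b_n=\sqrt n$ we have $\Lambda_*=0$ and $\Lambda=\infty$.

The same phenomenon occurs for i.i.d. observations. Write $Lt=\max(1,\log t)$ and $L_2t=L(Lt)$. Let $\eta_k=1$ and $X_k=1/U_k$, where the $U_k$ are independent and uniform on $(0,1)$. Take
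$$\psi^2(t)=\frac{t}{Lt\,L_2t},\qquad b_n=(nL_2n)^{1/2}.$$
Then $E\xi_1^2=\infty$, so $\Lambda=\infty$ by Strassen's converse to the law of the iterated logarithm [14]. On the other hand, $s^{1/2}\psi(1/s)$ is non-decreasing and $\int_0^1\psi^2(1/s)/L_2(1/s)\,ds<\infty$, so James's theorem [6] gives $\Gamma<\infty$. Theorem 0.3 and Remark 3.1 then show that $\Lambda_*<\infty$.
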